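# Counting to Collusion: A Short Proof of the Invisible Handshake Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foscari et al. (2025) show that a market maker and a market taker who learn by randomized block updates reach a collusive strategy profile in finite expected time and remain collusive afterwards. We give a simpler, self-contained proof of this theorem in its extended form, including the criterion that identifies collusive profiles. The upper bound, the lower bound and the necessity of the criterion all follow from a one-line counting identity, and a symmetry between asks and bids removes half of the cases. The proof covers a larger class of algorithms. For that class the upper bound needs an extra term, at most one, when a step can land exactly on the collusion threshold, and we show that this term cannot be dropped.

## 1 Introduction

Trading decisions are increasingly delegated to learning algorithms, which may come to support inflated prices without ever communicating. Foscari et al. (2025) give a mathematical account of this *tacit collusion* in a repeated game between a *market maker* and a *market taker*. Their main result (Theorem 5, extended as Theorem 6) describes the collusive region, shows that learning never leaves it, and bounds the expected entry time from both sides.

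Their proof uses a different method for each probabilistic claim: a Gaussian approximation for the collusion criterion, a comparison with auxiliary algorithms for the upper bound, and a drift argument for the lower bound. This suggests a question:

*Can a single elementary fact replace all three?*

It can. Up to any stopping time, the expected number of asks is a fixed fraction of the expected time. It therefore suffices to count asks and bids along one trajectory and take an expectation at the end. Each time bound becomes one chain of inequalities. No result of the original paper is assumed, and the only outside tools are termwise integration of nonnegative series and Fatou's lemma.

## 2 Related works

**Collusion between makers and takers.** The model, the theorem, the product coordinates and the threshold functions $r,g$ are due to Foscari et al. (2025). So is the idea of exploiting the monotonicity and convexity of the thresholds. Theirs is the only earlier proof of the theorem that we know, and the two arguments compare as follows.

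| Claim | Foscari et al. (2025) | This paper |
|---|---|---|
| Collusion criterion | Central limit theorem and both Borel–Cantelli lemmas | A geometric series, Fatou's lemma and lemma 1 |
| Upper bounds | Two auxiliary algorithms, stochastic comparison, mean waiting times | Chain (3) and lemma 1 |
| Invariance | A slack process, in two cases | Monotonicity of one function |
| Lower bounds | Two slack processes, their one-step drifts, and an averaging argument left to the reader | Chain (4) and lemma 1 |

A revised version (Foscari et al., rev., Theorem 3.3) gives a tail bound for noisy updates under drift and sub-Gaussian assumptions. That is a different statement, and we do not treat it.

**Stopped sums and hitting times.** Lemma 1 is the Bernoulli case of Wald's identity (Wald, 1945; Blackwell, 1946; Wolfowitz, 1947), with its standard proof. The averaging step in the original lower bound amounts to an additive drift theorem, which Kötzing and Krejca (2018, Theorem 7) prove by optional stopping. We need neither result. Our proof of the criterion uses two classical devices: an exponential moment (Chernoff, 1952), and stopping a walk with bounded steps at a lower barrier (Durrett, 2019, Section 4.3). Our contribution is the reduction of the theorem to these facts, together with the treatment of ties.

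## 3 Model

We recall the setting of Foscari et al. (2025).

**Assumption 1** (Price formation and impact). *A trade of signed size $Q_t$ moves the price according to*

$$P_{t+1}=(P_t+\delta_t)\,\varepsilon_{t+1},\qquad \delta_t=\begin{cases}\alpha_t\sqrt{Q_t}&Q_t\ge0,\\ \beta_t\sqrt{-Q_t}&Q_t<0,\end{cases}$$

*where $P_1>0$ and the shocks $\varepsilon_t$ are positive and i.i.d.*

### 3.1 Two-player game

Each player $p\in\{\mathbb M,\mathbb T\}$ holds cash $C_t^p$ and inventory $I_t^p$, both initially positive. In round $t\ge1$, the maker $\mathbb M$ announces $\alpha_t\ge0$ and $\beta_t\le0$. The taker $\mathbb T$ then buys $Q_t$ units from the maker and pays $Q_t(P_t+\delta_t)$. A negative $Q_t$ is a sale.

## 4 Strategy profiles

A strategy profile specifies how both players act as a function of their holdings and the price. Let $P_t^{\mathbf 0}=P_1\varepsilon_2\cdots\varepsilon_t$ be the price produced by the same shocks without any impact.

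**Definition 1** (Feasibility). *A profile is feasible if, almost surely, the price and all holdings are positive in every round.*

**Definition 2** (Collusion). *A feasible profile is collusive if $P_t/P_t^{\mathbf 0}\to\infty$ almost surely.*

## 5 Parameterization

Fix $\varphi\in(0,1)$. Both trading and learning are driven by *draws* $b_1,b_2,\ldots\in\{\alpha,\beta\}$, standing for ask and bid. Write $\mathcal F_t$ for the history through step $t$. The draw $b_t$ is independent of $\mathcal F_{t-1}$ and equals $\alpha$ with probability $\varphi$. Let $N_\alpha(t)$ and $N_\beta(t)$ count the two outcomes among the first $t$ draws.

**Lemma 1** (Counting identity). *For every stopping time $\sigma\in\{0,1,\ldots,\infty\}$,*

$$\mathbb E[N_\alpha(\sigma)]=\varphi\,\mathbb E[\sigma],\qquad \mathbb E[N_\beta(\sigma)]=(1-\varphi)\,\mathbb E[\sigma].$$

*Proof.* Since $\{\sigma\ge t\}\in\mathcal F_{t-1}$,

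$$\mathbb E[N_\alpha(\sigma)]=\sum_{t\ge1}\mathbb P(\sigma\ge t,\ b_t=\alpha)=\varphi\sum_{t\ge1}\mathbb P(\sigma\ge t)=\varphi\,\mathbb E[\sigma],$$

and likewise for $\beta$. □

**Strategy 1.** *Given parameters $k_\alpha,k_\beta,v_\alpha,v_\beta\ge0$, let $A_t=\min\{I_t^{\mathbb M},C_t^{\mathbb T}/P_t\}$ and $B_t=\min\{I_t^{\mathbb T},C_t^{\mathbb M}/P_t\}$. The players choose*

$$\alpha_t=\frac{v_\alpha P_t}{\sqrt{A_t}},\qquad \beta_t=-\frac{v_\beta P_t}{\sqrt{B_t}},\qquad Q_t=\begin{cases}k_\alpha^2A_t&b_t=\alpha,\\-k_\beta^2B_t&b_t=\beta.\end{cases}$$

Put $x=v_\alpha k_\alpha$ and $y=v_\beta k_\beta$. By assumption 1, an ask multiplies the price by $(1+x)\varepsilon_{t+1}$ and a bid multiplies it by $(1-y)\varepsilon_{t+1}$. Feasibility therefore forces $y<1$, and we can define

$$\mu(x,y):=\varphi\log(1+x)+(1-\varphi)\log(1-y).$$

This quantity is called $\mu_\eta$ in the original paper, where the next result is Theorem 3.

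**Theorem 1** (Collusion criterion). *A feasible profile given by strategy 1 is collusive if and only if $\mu(x,y)>0$.*

The shocks cancel in $P_t/P_t^{\mathbf 0}$, so this ratio depends only on the two counts. The proof is in appendix A.1.

## 6 Learning dynamics

Learning starts from a fixed feasible profile with products $(x_0,y_0)$. Fix constants $0<\delta_\alpha^{\min}\le\delta_\alpha^{\max}$ and $0<\delta_\beta^{\min}\le\delta_\beta^{\max}$.

**Algorithm Class 1** (Monotone block updates). *Iteration $t\ge1$ produces a feasible profile with products $(x_t,y_t)$ as follows:*

- *if $b_t=\alpha$, then $y$ is unchanged and $x$ increases by an amount in $[0,\delta_\alpha^{\max}]$;*
- *if $b_t=\beta$, then $x$ is unchanged and $y$ decreases by an amount in $[0,\delta_\beta^{\max}]$.*

*Whenever $\mu(x_t,y_t)\le0$, the amount must be at least $\delta_{b_t}^{\min}$. Amounts may be random and may depend on the history.*

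Foscari et al. (2025) require the minimum amount at every iteration, so their class is contained in this one.

### 6.1 Learnability of collusive strategy profiles

Let $\tau:=\inf\{t\ge0:\mu(x_t,y_t)>0\}$. By theorem 1, this is the first time the profile is collusive. For $y<1$ and $x>-1$, set

$$r(y):=(1-y)^{-\frac{1-\varphi}{\varphi}}-1,\qquad g(x):=1-(1+x)^{-\frac{\varphi}{1-\varphi}},$$

and define

$$\begin{aligned}G_0^r&:=\max\{0,\,r(y_0)-x_0\},&\Delta r_0^{\max}&:=r(y_0)-r(y_0-\delta_\beta^{\max}),\\ G_0^g&:=\max\{0,\,y_0-g(x_0)\},&\Delta g_0^{\max}&:=g(x_0+\delta_\alpha^{\max})-g(x_0).\end{aligned}$$

There is an *ask tie* if $r(y_0)-x_0=n\delta_\alpha^{\min}$ for an integer $n\ge0$, and we then set $e_\alpha=\varphi^n$. There is a *bid tie* if $y_0-g(x_0)=n\delta_\beta^{\min}$ for an integer $n\ge0$, and we then set $e_\beta=(1-\varphi)^n$. Without the corresponding tie, $e_\alpha=0$ or $e_\beta=0$.

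**Theorem 2** (Finite-time convergence to collusion). *Every algorithm in class 1 satisfies the following.*

**(A) Equivalent criteria.** *For every feasible profile,*
$$\mu(x,y)>0\iff x>r(y)\iff y<g(x).$$

**(B) Upper bounds.** *The time $\tau$ is almost surely finite, and*
$$\mathbb E[\tau]\le\min\left\{\frac{\lceil G_0^r/\delta_\alpha^{\min}\rceil}{\varphi}+e_\alpha,\ \frac{\lceil G_0^g/\delta_\beta^{\min}\rceil}{1-\varphi}+e_\beta\right\}.$$
*For $\bar\tau:=\inf\{t\ge0:\mu(x_t,y_t)\ge0\}$, the same bound holds without $e_\alpha$ and $e_\beta$.*

**(C) Forward invariance.** *The profile is collusive at every iteration $t\ge\tau$.*

**(D) Lower bounds.**
$$\mathbb E[\tau]\ge\max\left\{\frac{G_0^r}{\varphi\,\delta_\alpha^{\max}+(1-\varphi)\Delta r_0^{\max}},\ \frac{G_0^g}{\varphi\,\Delta g_0^{\max}+(1-\varphi)\delta_\beta^{\max}}\right\}.$$

Before time $\tau$ the threshold has not been crossed, which caps the number of asks. At time $\tau$ it has been crossed, which forces a weighted sum of asks and bids to be large. Lemma 1 turns these two facts into (B) and (D). The proof is in appendix A.2.

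**Relation to the original statement.** Parts (A), (C) and (D) are those of Foscari et al. (2025, Theorem 6), with the same constants. So is (B), except that they have no extra term at a tie.

For their class, the bound without that term holds even at a tie, but only vacuously. With positive probability the first $\lfloor y_0/\delta_\beta^{\min}\rfloor+1$ draws are all bids, and their rule then makes $y$ negative. Hence no algorithm can obey that rule forever and stay feasible, which is why class 1 relaxes it.

The original statement thus follows in every case. Section 7 shows that class 1 is nonempty, and that the tie term is needed even for algorithms that obey the original rule through time $\tau$.

## 7 Example

Every pair $x\ge0$, $0\le y<1$ comes from a feasible profile. Take $k_\alpha=1/(2+x)$, $k_\beta=1/2$, $v_\alpha=x/k_\alpha$ and $v_\beta=2y$. An ask transfers $k_\alpha^2A_t<I_t^{\mathbb M}$ units for $k_\alpha^2(1+x)A_tP_t<C_t^{\mathbb T}$ in cash. A bid transfers $B_t/4<I_t^{\mathbb T}$ units for $(1-y)B_tP_t/4<C_t^{\mathbb M}$. So the price and all holdings stay positive. When $x_0>0$, constant steps with $y$ truncated at zero therefore belong to class 1, because $\mu(x,0)>0$ for $x>0$.

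Now take $\varphi=x_0=y_0=1/2$, ask steps of size $1/2$, and bid steps of size $d\in(0,1/6]$. Collusion means $(1+x)(1-y)>1$, so $G_0^r=1/2$ and $G_0^g=1/6$. Bids alone reach collusion after $m=\lfloor1/(6d)\rfloor+1$ steps, and no truncation occurs through time $\tau$.

Let $T$ be the index of the first ask. If $T=1$, the first iterate $(1,1/2)$ lies exactly on the threshold and $\tau=2$. Otherwise $\tau=\min\{T,m\}$. Hence

$$\mathbb E[\tau]=\mathbb E[\min\{T,m\}]+\tfrac12=\tfrac52-2^{1-m}.$$

For $d=1/15$ this equals $9/4$, whereas the bound without tie terms is $\min\{2,6\}=2$. As $d\to0$, the expectation tends to $5/2$, which is exactly the bound in (B).

## 8 Future works and conclusion

Whether a particular learning rule meets the hypotheses, such as the projected gradient ascent in Corollary 1 of Foscari et al. (2025), is a separate question that we have not addressed. It would also be useful to know how far counting extends to noisy updates, where trajectories are no longer monotone.

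For monotone updates, both the price distortion and the time needed to learn it are controlled by the numbers of asks and bids. One identity for these numbers replaces the normal approximation, the stochastic comparison and the drift analysis.

## A Technical Appendix

### A.1 Proof of Theorem 1

*Proof.* The shocks cancel, so

$$S_t:=\log\frac{P_{t+1}}{P_{t+1}^{\mathbf 0}}=N_\alpha(t)\log(1+x)+N_\beta(t)\log(1-y).\tag{1}$$

Suppose $\mu>0$. The function $h(\theta)=\varphi(1+x)^{-\theta}+(1-\varphi)(1-y)^{-\theta}$ has $h(0)=1$ and $h'(0)=-\mu$, so $h(\theta)<1$ for some $\theta>0$. Then $\mathbb E\big[\sum_te^{-\theta S_t}\big]=\sum_th(\theta)^t<\infty$. The random series thus converges almost surely, which forces $S_t\to\infty$.

Conversely, suppose $S_t\to\infty$ almost surely. Then $\inf_tS_t$ is almost surely finite, so for some $L>0$ the time $\sigma=\inf\{t:S_t<-L\}$ is infinite with positive probability. The variables $S_{t\wedge\sigma}$ are at least $-L+\log(1-y)$ and tend to infinity on $\{\sigma=\infty\}$. By (1), lemma 1 and Fatou's lemma,

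$$\mu\,\mathbb E[t\wedge\sigma]=\mathbb E[S_{t\wedge\sigma}]\to\infty.$$

Hence $\mu>0$. □

### A.2 Proof of Theorem 2

*Proof.* We use only the update rules and the inequalities $x>-1$, $y<1$. These, and the value of $\mu$, are preserved by the substitution

$$(x,y,\varphi,\alpha,\beta)\mapsto(-y,-x,1-\varphi,\beta,\alpha),\tag{2}$$

which turns $r(y)$ into $-g(x)$. It therefore turns $x>r(y)$ into $y<g(x)$, and $(G_0^r,\Delta r_0^{\max},e_\alpha)$ into $(G_0^g,\Delta g_0^{\max},e_\beta)$. So it suffices to prove the claims about $r$. This function is strictly increasing and convex on $(-\infty,1)$, since $1+r(y)$ is a negative power of $1-y$.

**(A)** We have $\mu(x,y)=\varphi\log\dfrac{1+x}{1+r(y)}$.

**(B)** For $t<\tau$, each of the first $t$ updates moves by at least its minimum amount. By (A),

$$\delta_\alpha^{\min}N_\alpha(t)\ \le\ x_t-x_0\ \le\ r(y_t)-x_0\ \le\ r(y_0)-x_0.\tag{3}$$

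Thus $N_\alpha(t)\le u:=G_0^r/\delta_\alpha^{\min}$. Equality requires an ask tie and $y_t=y_0$, meaning that no bid has been drawn. One more draw adds at most one ask. So, whether or not $\tau$ is finite,

$$N_\alpha(\tau)\le\lceil u\rceil+\mathbf 1\{\text{there is an ask tie and the first }u+1\text{ draws are asks}\}.$$

Lemma 1 gives $\varphi\,\mathbb E[\tau]\le\lceil u\rceil+\varphi e_\alpha$, and in particular $\tau<\infty$ almost surely. For $t<\bar\tau$ the middle inequality in (3) is strict, so $N_\alpha(\bar\tau)\le\lceil u\rceil$ and $\varphi\,\mathbb E[\bar\tau]\le\lceil u\rceil$.

**(C)** No update lowers $x$ or raises $y$, so no update lowers $\mu$.

**(D)** By convexity, no downward step of length $\delta_\beta^{\max}$ from a point $y\le y_0$ lowers $r$ by more than $\Delta r_0^{\max}$. Hence

$$x_0+\delta_\alpha^{\max}N_\alpha(\tau)\ \ge\ x_\tau\ >\ r(y_\tau)\ \ge\ r\big(y_0-\delta_\beta^{\max}N_\beta(\tau)\big)\ \ge\ r(y_0)-\Delta r_0^{\max}N_\beta(\tau).\tag{4}$$

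Lemma 1 gives

$$\big(\varphi\,\delta_\alpha^{\max}+(1-\varphi)\Delta r_0^{\max}\big)\,\mathbb E[\tau]\ \ge\ r(y_0)-x_0.$$

The left side is nonnegative, so it is at least $G_0^r$. □
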